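# The Price of Novelty: How Many Counterfactuals Does a Classifier Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amgoud and Cooper proved that a counterfactual explainer cannot always propose a genuine change while giving the same answer to all instances of a class. Their theorem excludes one answer per class, but does not say how many answers are needed.

This paper studies that number when a fraction $\varepsilon$ of the instances may remain unexplained and the classifier is $\varepsilon$-far from constant. With $n$ Boolean features and $1\ll\ln(1/\varepsilon)\ll n$, its worst-case value is
$$(2+\sqrt3)^{(1+o(1))\sqrt{n\ln(1/\varepsilon)}}.$$
Counting features is not the worst case, but counting disagreements within pairs of features is. The proof rests on a sharp inequality for integer translates of dense subsets of the cube. For arbitrary finite domains, the exponent is given, up to a constant factor, by replacing $n$ with the sum of the reciprocals of the domain sizes. Finally, drawing the answers without seeing the classifier multiplies the Boolean exponent by exactly $\sqrt2$, and one fixed list of subexponential size works for all such Boolean classifiers at once.

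## 1 Introduction

A counterfactual tells a user which changes would alter a decision. A bank may give different advice to each rejected applicant, whereas an auditor would prefer a short list of recommendations that accounts for nearly all of them. Several methods search for such lists [7, 11]. We ask how long the list must be.

The axioms of Amgoud and Cooper [2] make this question precise. *Novelty* requires every recommended value to differ from the current one. *Weak Validity* requires the recommendation to change the decision. Their impossibility result $(\mathtt I_7)$ implies that an explainer with these two properties cannot both answer every query (*Success*) and answer uniformly within each class (*Equivalence*). We measure how far Equivalence must be relaxed, by counting the distinct answers of the explainer.

The paper makes four contributions:

1. It proves a sharp lower bound on how much of one set of Boolean instances a single counterfactual can move into another set.
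2. It determines the worst-case number of answers for Boolean features, including the constant in the exponent, and exhibits extremal classifiers.
3. It identifies the parameter that governs arbitrary domains. In particular, it characterizes the theories where boundedly many, or polynomially many, answers suffice.
4. It determines the additional cost of drawing the answers independently of the classifier.

Section 2 gives the background and Section 3 defines menus. Sections 4 and 5 treat Boolean and arbitrary theories, Section 6 treats model-agnostic menus, and Section 7 discusses related work. All proofs are in the appendix.

## 2 Background

We follow [2]. A *theory* $\mathbb T$ has $n$ features, and each feature $f$ has a finite domain of size $q_f\ge2$. A *literal* is a feature–value pair. A *partial assignment* contains at most one literal per feature, and an *instance* contains exactly one. The instance $x_{\downarrow E}$ is obtained by overwriting $x$ with the values in the partial assignment $E$.

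A *classifier* $\kappa$ is a non-constant map from instances to classes. We let the set of classes vary. Our upper bounds hold for any number of classes, and our lower bounds use two.

An *explainer* $\mathbf L$ assigns a set of partial assignments to each query $\mathbf Q=\langle\mathbb T,\kappa,x\rangle$. We use two axioms, each required for all $\mathbf Q$ and all $E\in\mathbf L(\mathbf Q)$:

- **Novelty:** $x\cap E=\emptyset$.
- **Weak Validity:** $\kappa(x_{\downarrow E})\ne\kappa(x)$.

We say that $E$ *serves* $x$ when both conditions hold. These $E$ are exactly the *credulous sufficient reasons* of [2, Theorem 8].

Let $\mu$ be the uniform measure on instances. Unless stated otherwise, $0<\varepsilon\le1/4$. We write
$$\ell=\ln(2/\varepsilon),\qquad r=\ln(2+\sqrt3)\approx1.317,$$
so that $\cosh r=2$ and $\sinh r=\sqrt3$.

## 3 Menus of Counterfactuals

**Definition 1.** A *menu* is a set of partial assignments. It is *$\varepsilon$-successful* for $\kappa$ if the instances served by none of its elements have measure at most $\varepsilon$. The least size of such a menu is $N(\kappa,\varepsilon)$.

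**Example 1.** A loan is granted when at least two of three Boolean conditions hold. The rejected instances are $000,100,010,001$. Every literal occurs in one of them, so no single counterfactual serves all four. Two suffice: $\{(f_1,1)\}$ serves $010$ and $001$, while $\{(f_2,1),(f_3,1)\}$ serves $000$ and $100$.

The next result connects menus with the axioms.

**Proposition 1.** *The following properties hold.*

1. *Consider the explainers that satisfy Novelty and Weak Validity and, for $\kappa$, return a non-empty set on instances of total measure at least $1-\varepsilon$. The least number of distinct non-empty sets that such an explainer returns for $\kappa$ is $N(\kappa,\varepsilon)$.*
2. *If either axiom is dropped, two non-empty counterfactuals suffice for all instances.*
3. *In a Boolean theory, $N(\kappa,\varepsilon)$ is unchanged if credulous sufficient reasons are replaced by the sceptical necessary reasons of [2].*
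4. *Every theory has a classifier with $N(\kappa,0)\ge2^n-1$.*

Thus large menus arise only from the two axioms together. The last item uses a classifier that is constant except on one instance. Since we disregard a fraction $\varepsilon$ of the instances, we apply the same tolerance to the assumption that classifiers are non-constant.

**Definition 2.** A classifier is *$\varepsilon$-nonconstant* if each class has measure at most $1-\varepsilon$. The maximum of $N(\kappa,\varepsilon)$ over these classifiers on $\mathbb T$ is $N(\mathbb T,\varepsilon)$.

To bound it, we study how much a single counterfactual can achieve.

**Definition 3.** The *overlap* of $E$ from a set of instances $X$ to a set of instances $Y$ is
$$\operatorname{ov}(E;X,Y)=\mu\{x\in X:\ x\cap E=\emptyset,\ x_{\downarrow E}\in Y\}.$$

## 4 Boolean Theories

Let $\mathbb B_n$ be the theory with feature space $\{0,1\}^n$. Encode $E$ by $v\in\{-1,0,1\}^n$, where $v_i=1$ if $(f_i,1)\in E$, $v_i=-1$ if $(f_i,0)\in E$, and $v_i=0$ otherwise. Novelty says precisely that $x+v$, computed in $\mathbb Z^n$, stays in the cube. In that case $x_{\downarrow E}=x+v$. Hence
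$$\operatorname{ov}(E;X,Y)=\mu\big(X\cap(Y-v)\big).$$

**Theorem 1.** *Let $X,Y\subseteq\{0,1\}^n$ be non-empty and let $L=-\ln(\mu(X)\mu(Y))$. Some $v\in\{-1,0,1\}^n$ satisfies*
$$\mu\big(X\cap(Y-v)\big)\ \ge\ \exp\big(-r\sqrt{nL/2}-6L\big).$$

This gives the upper bound in our main result. The matching lower bound shows that $r$ cannot be decreased in Theorem 1.

**Theorem 2.** *For all $n$ and $\varepsilon$, $\ \ln N(\mathbb B_n,\varepsilon)\le r\sqrt{n\ell}+12\ell$. If $\ell\to\infty$ and $\ell=o(n)$, then*
$$\ln N(\mathbb B_n,\varepsilon)=(r+o(1))\sqrt{n\ell}.$$
*This value is attained by classifiers that put a threshold on the number of $j\le n/2$ with $x_{2j-1}\ne x_{2j}$.*

Hamming balls are extremal for vertex isoperimetry, so one might expect them to be extremal here too. They are not.

**Proposition 2.** *Let $\kappa(x)=\mathbf 1\{\sum_ix_i\ge b\}$ be $\varepsilon$-nonconstant. If $\ell\to\infty$ and $\ell=o(n)$, then $\ln N(\kappa,\varepsilon)\le(\sqrt2\ln2+o(1))\sqrt{n\ell}$, where $\sqrt2\ln2\approx0.980$.*

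When features are counted, setting one to $1$ moves every eligible instance in the same direction. When disagreements are counted, the direction depends on the partner feature. Mentioning the partner does not help, because Novelty then forces it to change as well, which cancels the effect.

**To sum up,** a subexponential number of answers always suffices to explain almost all instances, but polynomially many may not. By Proposition 1(3), the same holds for sceptical necessary reasons, which are subject to the impossibility $(\mathtt I_6)$ of [2].

## 5 Arbitrary Theories

A literal on $f$ violates Novelty on a fraction $1/q_f$ of the instances. The sum of these fractions turns out to govern the size of menus.

**Definition 4.** The *weight* of $\mathbb T$ is $\Lambda=\sum_f1/q_f$.

**Theorem 3.** *The following bounds hold uniformly over all theories.*

1. *$\ln N(\mathbb T,\varepsilon)\le4\sqrt{\Lambda\ell}+2\ell$.*
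2. *If $\ell\to\infty$ and $\ell=o(\Lambda)$, then $\ln N(\mathbb T,\varepsilon)\ge(2\ln2-o(1))\sqrt{\Lambda\ell}$.*
3. *If $\Lambda$ exceeds an absolute constant, then $N(\mathbb T,\varepsilon)\ge\varepsilon\, e^{\sqrt\Lambda/5}$.*

*Consequently, for fixed $\varepsilon$ and any family of theories, $N(\mathbb T,\varepsilon)$ is bounded **iff** $\Lambda$ is bounded. It is polynomially bounded in $n$ **iff** $\Lambda=O(\log^2n)$.*

**To sum up,** larger domains make worst-case menus smaller, although they enlarge the feature space. With $n$ features of $q$ values each and fixed $\varepsilon$, boundedly many answers suffice exactly when $q=\Omega(n)$.

## 6 Model-Agnostic Menus

So far, menus were tailored to the classifier. We now choose them in advance.

**Definition 5.** Let $N_{\rm rand}(n,\varepsilon)$ be the least $m$ for which there is a distribution over menus of size at most $m$ with the following property: for each $\varepsilon$-nonconstant classifier on $\mathbb B_n$, the menu is $\varepsilon$-successful with probability at least $1/2$. Let $N_{\rm univ}(n,\varepsilon)$ be the least size of a menu that is $\varepsilon$-successful for all these classifiers.

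**Theorem 4.** *If $\ell\to\infty$ and $\ell=o(n)$, then*
$$\ln N_{\rm rand}(n,\varepsilon)=(\sqrt2\,r+o(1))\sqrt{n\ell},$$
$$(\sqrt2\,r-o(1))\sqrt{n\ell}\ \le\ \ln N_{\rm univ}(n,\varepsilon)\ \le\ (2\sqrt2\,r+o(1))\sqrt{n\ell}.$$

The optimal random menu is explicit. Its elements are drawn independently. In each, the features are treated independently and receive the value $0$, the value $1$ or no literal with odds $k:k:1$, where $k=\sqrt{2\ell/(3n)}$.

**To sum up,** complete knowledge of the classifier saves exactly a factor $\sqrt2$ in the worst-case exponent over the best random choice.

## 7 Related Work

### 7.1 Local and Global Counterfactuals

The axioms, the types of reasons and the impossibility results come from [2]. That paper shows that some class may need more than one answer. Ignatiev, Stuckey and Marques-Silva [6] compute counterfactuals that are guaranteed on a region around an instance. Rawal and Lakkaraju [11] and GLANCE [7] optimize small sets of actions for a given model and population. We know of no earlier worst-case estimate of the number of actions needed. Our bounds concern actions that satisfy Novelty, an assumption that is essential by Proposition 1(2).

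### 7.2 Translates and Couplings

The closest mathematical work concerns uniquely decodable code pairs. These are the pairs $X,Y$ with $|X\cap(Y-v)|\le1$ for every $v$. Austrin, Kaski, Koivisto and Nederlof [3, Section 3] bound their size by combining reverse hypercontractivity with a count of differences due to van Tilborg. Applied to two sets of measure $e^{-\ell}$, their argument gives the exponent $2\sqrt{n\ell}$. Theorem 1 replaces $2$ by the optimal constant $r$. Our proof of Theorem 3(1) adapts their argument to arbitrary domains, using the inequality of Mossel, Oleszkiewicz and Sen [9]. Recent progress on code pairs, such as [14], concerns exponential rates and exponentially sparse sets.

Coupling two measures coordinate by coordinate goes back to Marton [8]. Reading them in opposite orders, as in Property 4, is a device of Demin for recovering pairs, as reported and developed in [10]. Courtade, Fathi and Mikulincer [4] used an analogous time reversal to prove Fathi's symmetrized Talagrand inequality [5]. What we add is the sharp one-coordinate estimate for sparse translations and the matching extremal sets. The step from random to universal menus follows the spectral approach to random Cayley graphs [1].

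## 8 Conclusion

We have quantified the conflict between Equivalence and Novelty. Its cost is exponential in $\sqrt{\Lambda\ln(1/\varepsilon)}$, and for Boolean features we found the exact constant, both with and without knowledge of the classifier.

Several constants remain undetermined: those for non-Boolean domains, for fixed $\varepsilon$, for universal menus, and for classifiers required to be balanced. Non-uniform populations and actionability constraints are further directions.

## Appendix A. Cited Results

Besides Hoeffding's and Pinsker's inequalities and the Berry–Esseen theorem, we use three known results.

**(F1) Reverse hypercontractivity** [9, Corollary 1.9 and Theorem 1.14]. Let $x\sim\mu$, and obtain $y$ by resampling each feature independently with probability $p\in(0,1)$. If $\mu(X)=e^{-a^2/2}$ and $\mu(Y)=e^{-b^2/2}$ with $a,b\ge0$, then
$$\Pr[x\in X,\,y\in Y]\ge\exp\Big(-\frac{a^2+2\sqrt{1-p}\,ab+b^2}{2p}\Big).$$
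In particular, this probability is at least $e^{-4\ell/p}$ when $\mu(X),\mu(Y)\ge e^{-\ell}$.

**(F2) Kolmogorov's lower exponential inequality** [12, Theorem 5.2.2]. For each $\gamma>0$ there is a constant $K$ with the following property. Let $h$ be a sum of independent variables, each within $2$ of its mean, and let $\sigma^2=\operatorname{Var}h$. If $K\le z\le\sigma/K$, then
$$\Pr[h-\mathbb Eh\ge z\sigma]\ge e^{-(1+\gamma)z^2/2}.$$

**(F3) Matrix Hoeffding inequality** [13, Theorem 1.3, applied to self-adjoint dilations]. If $Z_1,\dots,Z_m$ are independent mean-zero real $d\times d$ matrices of operator norm at most $2$, then
$$\Pr\Big[\big\|\tfrac1m\textstyle\sum_jZ_j\big\|\ge t\Big]\le2d\,e^{-mt^2/32}.$$

## Appendix B. Proofs of Properties

Call a set of instances *large* if its measure is at least $\varepsilon/2=e^{-\ell}$.

**Property 1.** *Let $\kappa$ be $\varepsilon$-nonconstant and let $\mu(U)>\varepsilon$. There are large sets $X\subseteq U$ and $Y$ such that no class meets both. Consequently, if every pair of large sets admits an $E$ with overlap at least $\lambda>0$, then $N(\mathbb T,\varepsilon)\le1/\lambda$.*

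*Proof.* If some class has measure at least $1/3$, let $A$ be that class. Otherwise, add classes to $A$ until its measure first reaches $1/3$, at which point it is below $2/3$. In both cases, $A$ and its complement are unions of classes and have measure at least $\varepsilon$. One of them meets $U$ in a large set $X$. Let $Y$ be the other.

For the consequence, build a menu greedily. While the unserved set $U$ has measure above $\varepsilon$, choose $X,Y$ as above and add an $E$ with $\operatorname{ov}(E;X,Y)\ge\lambda$. It serves new instances of measure at least $\lambda$, so there are at most $1/\lambda$ steps. ∎

For a real function $h$ on instances, define
$$w_h(E)=\mathbb E_{x\sim\mu}\big[\mathbf 1\{x\cap E=\emptyset\}\,e^{h(x_{\downarrow E})-h(x)}\big].$$

**Property 2.** *Suppose that $a<b$, $\mu\{h\le a\}\ge2\varepsilon$ and $\mu\{h\ge b\}\ge\varepsilon$. Then $\kappa=\mathbf 1\{h\ge b\}$ is $\varepsilon$-nonconstant, and every $\varepsilon$-successful menu $M$ for $\kappa$ satisfies*
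$$\sum_{E\in M}w_h(E)\ge\varepsilon\, e^{b-a}.$$
*If $h$ is as in (F2), $\ell\to\infty$ and $\ell=o(\sigma^2)$, then one can take $b-a=(2-o(1))\,\sigma\sqrt{2\ell}$.*

*Proof.* Both classes have measure at least $\varepsilon$. The menu serves a subset of $\{h\le a\}$ of measure at least $\varepsilon$. If $E$ serves an instance $x$ of this subset, then $h(x_{\downarrow E})-h(x)\ge b-a$. Summing gives the inequality.

For the last claim, fix $\gamma>0$ and apply (F2) to $h$ and $-h$ with $z^2=2\ln(1/(2\varepsilon))/(1+\gamma)$. Eventually both tails beyond $\mathbb Eh\pm z\sigma$ have measure at least $2\varepsilon$. Now let $\gamma\to0$. ∎

For a probability distribution $P$ and a non-negative function $R$ on the same finite set, write $D(P\|R)=\sum P\ln(P/R)$, summing over the support of $P$. For $\xi\in[-1,1]$, let $\beta_\xi$ be the law on $\{0,1\}$ with $\beta_\xi(1)=(1+\xi)/2$. A distribution $\pi$ on $\{-1,0,1\}$ defines the function
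$$R_\pi(x,y)=\tfrac12\,\pi(y-x),\qquad x,y\in\{0,1\}.$$
Let $\pi_{k,\theta}$ give $-1,0,1$ probabilities proportional to $ke^{-\theta},1,ke^{\theta}$. Put
$$\alpha=\frac r{2\sqrt3}\approx0.380<\frac37.$$

**Property 3.** *Let $\xi,\zeta\in[-1,1]$, $\delta=(\zeta-\xi)/2$, $0<k\le1/2$ and $\theta\in\mathbb R$. There is a coupling $c$ of $\beta_\xi$ and $\beta_\zeta$ such that*
$$D(c\|R_{\pi_{k,\theta}})\le\alpha\Big(3k+\frac{\delta^2}k\Big)-\theta\delta+2k(\cosh\theta-1)+k^2+\frac52(\xi^2+\zeta^2).$$

*Proof.* Put $m=(\xi+\zeta)/2$. Then $|\delta|+|m|=\max(|\xi|,|\zeta|)\le1$ and $\delta^2+m^2=(\xi^2+\zeta^2)/2$. Each $s\in[\,|\delta|,1-|m|\,]$ gives a coupling
$$c(0,1)=\tfrac{s+\delta}2,\quad c(1,0)=\tfrac{s-\delta}2,\quad c(1,1)=\tfrac{1-s+m}2,\quad c(0,0)=\tfrac{1-s-m}2.$$
Its divergence from $R_{\pi_{k,\theta}}$ equals
$$\ln(1+2k\cosh\theta)-\theta\delta+\sum_\pm\frac{s\pm\delta}2\ln\frac{s\pm\delta}k+\sum_\pm\frac{1-s\pm m}2\ln(1-s\pm m).$$
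Apply $\ln t\le t-1$ to the first term and to the last sum. This gives
$$D(c\|R_{\pi_{k,\theta}})\le g(s)-\theta\delta+2k\cosh\theta+s^2+m^2,\tag{1}$$
where, for $s\ge|\delta|$,
$$g(s)=\sum_\pm\frac{s\pm\delta}2\ln\frac{s\pm\delta}k-s,\qquad g'(s)=\frac12\ln\frac{s^2-\delta^2}{k^2}.$$

Let $s_*=\sqrt{\delta^2+k^2}$. Then $g(s_*)=kJ(\delta/k)$, where $J(z)=z\operatorname{arsinh}z-\sqrt{1+z^2}$. The derivative of $J$ with respect to $z^2$ is $\operatorname{arsinh}(z)/(2z)$, which decreases in $|z|$. So $J$ is concave as a function of $z^2$. At $z^2=3$ its value is $6\alpha-2$ and its slope is $\alpha$. The tangent at this point gives $J(z)\le\alpha(3+z^2)-2$, hence
$$g(s_*)\le\alpha(3k+\delta^2/k)-2k.\tag{2}$$

If $s_*\le1-|m|$, take $s=s_*$. Otherwise take $s=|\delta|$. In the second case, $s_*\le|\delta|+k$ implies $|\delta|+|m|>1-k\ge1/2$, so $\xi^2+\zeta^2\ge1/4$. Using $t^2-\delta^2\ge(t-|\delta|)^2$ for $t\ge|\delta|$, we obtain
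$$g(|\delta|)-g(s_*)\le\int_0^k\ln\frac ku\,du=k\le2(\xi^2+\zeta^2).$$
In both cases, therefore, $g(s)\le g(s_*)+2(\xi^2+\zeta^2)$ and $s^2+m^2\le k^2+(\xi^2+\zeta^2)/2$. Substitute these bounds and (2) into (1). ∎

Now let $X,Y\subseteq\{0,1\}^n$ be non-empty, with uniform distributions $\nu,\nu'$. Define
$$\xi_i(x_{<i})=2\nu(x_i=1\mid x_{<i})-1,\qquad\zeta_i(y_{>i})=2\nu'(y_i=1\mid y_{>i})-1,$$
with value $0$ when the condition has probability zero. Regard $\xi_i,\zeta_i$ as **independent** random variables, by drawing $x\sim\nu$ and $y\sim\nu'$ independently. Put $\tau_i^2=\mathbb E\xi_i^2+\mathbb E\zeta_i^2$.

**Property 4.** *We have $\sum_i\tau_i^2\le-2\ln(\mu(X)\mu(Y))$. Moreover, let $\pi=\pi_1\otimes\dots\otimes\pi_n$ be a distribution on $\{-1,0,1\}^n$, and let $c_i^{\xi,\zeta}$ be any couplings of $\beta_\xi$ and $\beta_\zeta$. Then*
$$-\ln\mathbb E_{v\sim\pi}\,\mu\big(X\cap(Y-v)\big)\le\sum_i\mathbb E\,D\big(c_i^{\xi_i,\zeta_i}\,\big\|\,R_{\pi_i}\big).$$

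*Proof.* The chain rule and Pinsker's inequality give
$$-\ln\mu(X)=D(\nu\|\mu)=\sum_i\mathbb E\,D(\beta_{\xi_i}\|\beta_0)\ge\tfrac12\sum_i\mathbb E\xi_i^2.$$
The same holds for $Y$ in the reverse order, which proves the first claim.

For the second, define
$$P(x,y)=\prod_ic_i^{\xi_i(x_{<i}),\,\zeta_i(y_{>i})}(x_i,y_i).$$
The variable $y_1$ occurs only in the first factor, and summing over it leaves $\beta_{\xi_1}(x_1)$. Then $y_2$ occurs only in the second factor, and so on. Hence $P$ is a probability distribution with first marginal $\nu$. Summing instead over $x_n,x_{n-1},\dots,x_1$ shows that its second marginal is $\nu'$. Thus $P$ is supported on $X\times Y$.

Fix $i$. Summing over $y_1,\dots,y_{i-1}$ and then over $x_n,\dots,x_{i+1}$ leaves
$$\nu(x_{<i})\;\nu'(y_{>i})\;c_i^{\xi_i(x_{<i}),\,\zeta_i(y_{>i})}(x_i,y_i).$$
So $x_{<i}$ and $y_{>i}$ are independent under $P$, and given them, $(x_i,y_i)$ has law $c_i^{\xi_i,\zeta_i}$.

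Let $R(x,y)=\prod_iR_{\pi_i}(x_i,y_i)=2^{-n}\pi(y-x)$. By the previous paragraph, the right-hand side of the claim equals $D(P\|R)$. Jensen's inequality gives $D(P\|R)\ge-\ln\sum_{X\times Y}R$. The last sum is $\mathbb E_{v\sim\pi}\,\mu(X\cap(Y-v))$. ∎

## Appendix C. Proofs of Propositions

**Proof of Proposition 1.**

1. Given a menu, order it and return the singleton containing its first element that serves $x$. Return $\emptyset$ if there is none, and for all other classifiers. Conversely, given an explainer, choose one element from each distinct non-empty answer. These elements form an $\varepsilon$-successful menu.
2. Without Novelty, use two complete instances of different classes. Without Weak Validity, use two singletons giving different values to the same feature.
3. A sceptical necessary reason for $x$ is a set $E\subseteq x$ such that every $y$ with $x\setminus y=E$ has a different class from $x$. Let $\bar E$ be $E$ with all values complemented. Then $E\subseteq x$ iff $\bar E\cap x=\emptyset$, and in that case the only such $y$ is $x_{\downarrow\bar E}$. So $E$ is a sceptical necessary reason for $x$ iff $\bar E$ serves $x$.
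4. Let one instance $z$ form a class, and all other instances a second class. An instance $x\ne z$ is served only by $z\setminus x$. Every non-empty subset of $z$ arises in this way. ∎

**Proof of Proposition 2.** Put $t=\sqrt{(n/2)\ln(4/\varepsilon)}$, and call $x$ *typical* if $|\sum_ix_i-n/2|\le t$. By Hoeffding's inequality, the atypical instances have measure at most $\varepsilon/2$. Both classes therefore contain typical instances, so $n/2-t<b\le n/2+t$.

Let $d=\lceil2t\rceil=(1+o(1))\sqrt{2n\ell}$. Setting $d$ randomly chosen features to $1$ serves any given typical instance of class $0$ with probability at least
$$p=\Big(\frac{n/2-t-d}{n}\Big)^d=2^{-(1+o(1))d}.$$
Setting them to $0$ does the same for class $1$. Draw $\lceil\ell/p\rceil$ assignments of each kind. Each typical instance remains unserved with probability at most $e^{-\ell}=\varepsilon/2$. So some outcome is an $\varepsilon$-successful menu of size at most $2\lceil\ell/p\rceil$. ∎

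## Appendix D. Proofs of Theorems

**Proof of Theorem 1.** For each $i$, we choose $\pi_i$ and the couplings so that
$$\mathbb E\,D\big(c_i^{\xi_i,\zeta_i}\,\big\|\,R_{\pi_i}\big)\le\frac r2\,\tau_i+3\tau_i^2.\tag{3}$$
We drop the index $i$. If $\tau=0$, take $\pi$ concentrated at $0$ and the identity coupling. The divergence is then $0$.

Otherwise, put
$$\delta=\frac{\zeta-\xi}2,\qquad\bar\delta=\mathbb E\delta,\qquad k=\frac\tau{\sqrt{12}},\qquad\theta=\frac{\bar\delta}{2k}.$$
Since $\tau^2\le2$, we have $k<1/2$. Take $\pi=\pi_{k,\theta}$ and the couplings of Property 3.

Independence gives $\operatorname{Var}\delta=(\operatorname{Var}\xi+\operatorname{Var}\zeta)/4$. Also $\bar\delta^2\le((\mathbb E\xi)^2+(\mathbb E\zeta)^2)/2$. Therefore
$$\mathbb E\delta^2-\tfrac12\bar\delta^2=\operatorname{Var}\delta+\tfrac12\bar\delta^2\le\tfrac14\tau^2=3k^2.\tag{4}$$
In particular, $\bar\delta^2\le6k^2$ and $\theta^2\le3/2$. Comparing power series,
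$$2(\cosh\theta-1)\le\frac{\theta^2}{1-\theta^2/12}\le\frac87\,\theta^2.$$
As $\alpha<3/7$, it follows that
$$-\theta\bar\delta+2k(\cosh\theta-1)\le-\frac3{14}\,\frac{\bar\delta^2}k\le-\frac\alpha2\,\frac{\bar\delta^2}k.$$
Taking expectations in Property 3 and using (4), we obtain
$$\mathbb E\,D\le\alpha\Big(3k+\frac{\mathbb E\delta^2-\bar\delta^2/2}k\Big)+k^2+\frac52\tau^2\le6\alpha k+3\tau^2.$$
Since $6\alpha k=r\tau/2$, this proves (3).

By Property 4, $\sum_i\tau_i^2\le2L$, and so $\sum_i\tau_i\le\sqrt{2nL}$. Summing (3) and applying Property 4 gives
$$\mathbb E_{v\sim\pi}\,\mu\big(X\cap(Y-v)\big)\ge\exp\big(-r\sqrt{nL/2}-6L\big).$$
Some $v$ attains at least the average. ∎

**Proof of Theorem 2.** Two large sets have $L\le2\ell$. The upper bound thus follows from Theorem 1 and Property 1.

For the lower bound, let
$$h(x)=r\sum_{j\le n/2}\mathbf 1\{x_{2j-1}\ne x_{2j}\}.$$
For any $E$, the expectation $w_h(E)$ factorizes over the pairs.

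- If $E$ mentions neither feature of a pair, the factor is $1$.
- If $E$ mentions exactly one, Novelty holds there with probability $1/2$. The partner feature is uniform, so the term changes by $+r$ or $-r$ with equal probability. The factor is $\frac12\cosh r=1$.
- If $E$ mentions both, Novelty holds there with probability $1/4$. Both bits then flip and the term is unchanged. The factor is $1/4$.

An unpaired feature contributes at most $1$. Hence $w_h(E)\le1$ for all $E$.

The variance of $h$ is $\sigma^2=r^2\lfloor n/2\rfloor/4$. Property 2 now gives an $\varepsilon$-nonconstant classifier $\kappa=\mathbf 1\{h\ge b\}$ with
$$\ln N(\kappa,\varepsilon)\ge(2-o(1))\,\sigma\sqrt{2\ell}-\ell=(r-o(1))\sqrt{n\ell}.\qquad∎$$

**Proof of Theorem 3.**

*Item 1.* Fix $p\in(0,1]$ and draw $E$ independently across features. On feature $f$, choose each of the $q_f$ literals with probability $p/(q_f+p)$, and no literal with the remaining probability $(q_f(1-p)+p)/(q_f+p)$.

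For instances $x,y$, the only $E$ with $x\cap E=\emptyset$ and $x_{\downarrow E}=y$ is $y\setminus x$. Its probability is $\prod_f\frac{q_f}{q_f+p}$ times the probability that the resampling in (F1) turns $x$ into $y$. Hence
$$\mathbb E\operatorname{ov}(E;X,Y)\ge e^{-p\Lambda}\Pr[x\in X,\,y\in Y].$$

Let $X,Y$ be large. If $\Lambda>4\ell$, take $p=2\sqrt{\ell/\Lambda}$. By (F1), the expected overlap is at least $e^{-4\sqrt{\Lambda\ell}}$. Otherwise take $p=1$. Then $x$ and $y$ are independent, and the expected overlap is at least $e^{-\Lambda-2\ell}\ge e^{-2\sqrt{\Lambda\ell}-2\ell}$. Property 1 completes the proof.

*Item 2.* Distinguish one value of each feature. Let $h(x)$ be $-\ln2$ times the number of distinguished values in $x$. Then $w_h(E)$ factorizes over the features.

- A feature absent from $E$ contributes $1$.
- A literal with the distinguished value contributes $(q_f-1)/(2q_f)$.
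- Any other literal contributes $(2+(q_f-2))/q_f=1$.

So $w_h(E)\le1$. Moreover,
$$\sigma^2=(\ln2)^2\sum_f\frac1{q_f}\Big(1-\frac1{q_f}\Big)\ge(\ln2)^2\,\frac\Lambda2.$$
Property 2 gives the bound.

*Item 3.* Use the same $h$, with $a=\mathbb Eh+0.1\sigma$ and $b=\mathbb Eh+0.6\sigma$. By the Berry–Esseen theorem, $\mu\{h\le a\}\ge1/2$ and $\mu\{h\ge b\}\ge1/4$ once $\Lambda$ exceeds an absolute constant. Property 2 gives $N(\mathbb T,\varepsilon)\ge\varepsilon e^{\sigma/2}\ge\varepsilon e^{\sqrt\Lambda/5}$.

The two equivalences follow from items 1 and 3. ∎

**Proof of Theorem 4.** Let $k=\sqrt{2\ell/(3n)}$, which is eventually at most $1/2$. Let $\pi=\pi_{k,0}^{\otimes n}$, viewed as a distribution on partial assignments.

For large $X,Y$, put $\delta_i=(\zeta_i-\xi_i)/2$. We have $\sum_i\tau_i^2\le4\ell$ and $\mathbb E\delta_i^2\le\tau_i^2/2$. Properties 3 and 4 give
$$-\ln\mathbb E_{E\sim\pi}\operatorname{ov}(E;X,Y)\le\alpha\Big(3kn+\frac{2\ell}k\Big)+nk^2+10\ell\le r\sqrt{2n\ell}+11\ell.$$
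Thus, with $\lambda=\exp(-r\sqrt{2n\ell}-11\ell)$,
$$\mathbb E_{E\sim\pi}\operatorname{ov}(E;X,Y)\ge\lambda\quad\text{for all large }X,Y.\tag{5}$$

*Upper bound on $N_{\rm rand}$.* Fix an $\varepsilon$-nonconstant $\kappa$ and draw $E_1,E_2,\dots$ independently from $\pi$. Let $p_j$ be the probability that the first $j$ draws do not form an $\varepsilon$-successful menu. By Property 1 and (5), draw $j+1$ serves new instances of expected measure at least $\lambda p_j$. Hence $\lambda\sum_{j\ge0}p_j\le1$. Since $p_j$ is non-increasing, $p_m\le1/2$ for $m=\lceil2/\lambda\rceil$.

*Lower bounds.* For $z\in\{0,1\}^n$, let $h_z(x)$ be $r$ times the Hamming distance from $x$ to $z$. Its distribution does not depend on $z$, and its variance is $r^2n/4$. Property 2 gives $\varepsilon$-nonconstant classifiers $\kappa_z=\mathbf 1\{h_z\ge b\}$, with common thresholds satisfying $b-a=(1-o(1))\,r\sqrt{2n\ell}$.

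When $z$ is uniform, each flipped bit changes $h_z$ by an independent uniform sign times $r$. So every $E$ satisfies
$$\mathbb E_z\,w_{h_z}(E)=\big(\tfrac12\cosh r\big)^{|E|}=1.$$
Let $M$ be a random menu as in Definition 5, independent of $z$. For each $z$ it is $\varepsilon$-successful for $\kappa_z$ with probability at least $1/2$. By Property 2,
$$m\ge\mathbb E\sum_{E\in M}w_{h_z}(E)\ge\tfrac12\,\varepsilon\,e^{b-a}.$$
This gives the lower bound on $N_{\rm rand}$. It also applies to $N_{\rm univ}\ge N_{\rm rand}$.

*Upper bound on $N_{\rm univ}$.* Let $A_E$ be the $2^n\times2^n$ matrix whose $(x,y)$ entry is $1$ if $x\cap E=\emptyset$ and $x_{\downarrow E}=y$, and $0$ otherwise. Since $E$ acts as a translation, each row and each column contains at most one $1$. Hence $\|A_E\|\le1$. Also
$$\operatorname{ov}(E;X,Y)=2^{-n}\,\mathbf 1_X^{\top}A_E\mathbf 1_Y.$$

Let $m=\lceil32(n+1)/\lambda^2\rceil$. By (F3), there are $E_1,\dots,E_m$ such that
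$$\Big\|\frac1m\sum_jA_{E_j}-\mathbb E_{E\sim\pi}A_E\Big\|<\lambda.$$
As $\|\mathbf 1_X\|_2\|\mathbf 1_Y\|_2\le2^n$, inequality (5) shows that every pair of large sets has positive overlap under some $E_j$.

Suppose this menu left a set $U$ of measure above $\varepsilon$ unserved for some $\varepsilon$-nonconstant classifier. The large sets given by Property 1 would then have zero overlap under every $E_j$, a contradiction. So the menu is universal, and $\ln m=(2\sqrt2\,r+o(1))\sqrt{n\ell}$. ∎
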